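# Exact Regret Exponents of Importance Weighting and the Direct Method under a Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a covariate shift, inverse probability weighting (IPW), the direct method (DM), and doubly robust estimation can each evaluate a fixed policy at the optimal rate. We show that this equivalence fails for off-policy learning. Let the density ratio and the expected reward have Hölder smoothness $\alpha d$ and $\beta d$ in dimension $d$. We determine the best worst-case regret exponent over VC policy classes for all learners whose weights do not use the rewards, and for all learners whose reward model does not use the evaluation data. Unrestricted learners reach the exponent $1/2$ exactly when $\alpha+\beta\ge 1/2$. IPW additionally needs $\beta\ge1/4$ or $\alpha\ge1/2$, and DM additionally needs $\alpha\ge1/4$ or $\beta\ge1/2$. At least one of the two always has the optimal exponent. When only one does, it is the one that estimates the *rougher* nuisance function.

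## 1 Introduction

A policy trained on historical data is often deployed in a population with a different covariate distribution. Kato, Uehara and Yasui (2020), henceforth KUY, study *off-policy evaluation* (OPE) and *off-policy learning* (OPL) in this situation. For OPE, they give doubly robust, IPW, and DM estimators that attain the same efficiency bound. For OPL, they propose maximizing each of the three estimators. Only the doubly robust learner receives a regret bound (their Theorem 7), which requires every nuisance estimator to converge at rate $o_p(n^{-1/4})$.

We ask how far the other two learners can be improved when their nuisance estimators may be chosen in any way. In OPE, a nuisance estimator can be tailored to the policy being evaluated. In OPL, one weight vector or one reward model must serve the whole policy class. This requirement has a polynomial cost, which we compute.

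**Contributions:** First, we prove regret lower bounds for all IPW learners and all DM learners (Section 3). They hold for a fixed VC class, even when the historical density and the behavior policy are known. Second, we construct learners that match these bounds without that knowledge (Section 4). Third, we characterize when each approach is optimal (Section 5). Proofs are in the appendices.

**Related work:** For a single functional, Robins et al. (2009) obtained the lower bound with the exponent $e_*$ defined below. Newey and Robins (2018) showed that undersmoothed plug-in estimators can be efficient under minimal smoothness. The closest work is McGrath and Mukherjee (2022). For the expected conditional covariance, they show that plugging in either nuisance function can attain the minimax rate over all Hölder classes. Their negative results concern particular wavelet estimators. Ours allow arbitrary nuisance estimators and arise only in learning.

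Kitagawa and Tetenov (2018) and Athey and Wager (2021) bound the regret of IPW and doubly robust learners, respectively. Fang, Ridder and Xie (2026) show that the efficiency of estimated weights extends to policy choice under their regularity conditions. The question of whether one estimate can serve many functionals goes back to the plug-in property of Bickel and Ritov (2003). Kim et al. (2022) use multicalibration to build reward models that do not depend on the target population. To our knowledge, the exponents and the threshold $1/4$ obtained here are new.

Our proofs borrow the $k^{1/4}/\sqrt n$ detection rate for $k$-dimensional signals (Ingster and Suslina, 2003), weight doubling (Clarkson, 1995), and the audit-and-correct scheme of Hébert-Johnson et al. (2018).

## 2 Problem Formulation

### 2.1 Data-Generating Process

Let $\mathcal X=[0,1]^d$, $\mathcal A=\{-1,1\}$, and $Y\in[0,1]$. As in KUY, we observe two independent i.i.d. samples,
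$$
\{(X_i,A_i,Y_i)\}_{i=1}^{\rho n}\sim p(x)\pi^{\mathrm b}(a\mid x)p(y\mid a,x),\qquad \{Z_j\}_{j=1}^{(1-\rho)n}\sim q(z),
$$
with $\rho\in(0,1)$ fixed. These are the historical and evaluation data. Put
$$
r=q/p,\qquad f_a(x)=\mathbb E[Y\mid A=a,X=x],\qquad g_a(x)=p(x)\pi^{\mathrm b}(a\mid x).
$$

**Notation:** $\mathcal H(s,L)$ is the Hölder ball of order $sd$ and radius $L$, so smoothness is measured per dimension. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Lebesgue $L^2$ inner product and norm. Constants $c,C$, and those in $\lesssim$ and $\asymp$, do not depend on $n$ or on the distribution in the model.

**Assumption 1.** For known $\alpha,\beta>0$ and $L\ge2$, we have $r\in\mathcal H(\alpha,L)$, $f_a\in\mathcal H(\beta,L)$, $g_a\in\mathcal H(1/2,L)$, and $g_a\ge1/L$.

We call this model $\mathcal P$. It satisfies the overlap and boundedness conditions of KUY. Let $\mathcal P_0$ be the submodel with $p\equiv1$ and $\pi^{\mathrm b}\equiv1/2$.

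### 2.2 IPW and DM Learners

A *VC class* $\Pi$ is a countable set of policies $\pi:\mathcal X\to\mathcal A$ with finite VC dimension. The value of a policy is $R(\pi)=\int f_{\pi(x)}(x)q(x)\,dx$. A learner returns $\hat\pi\in\Pi$, and
$$
\mathrm{Reg}(\hat\pi)=\sup_{\pi\in\Pi}R(\pi)-\mathbb E R(\hat\pi).
$$

An **IPW learner** maximizes
$$
\sum_i W_i\,\mathbf 1\{A_i=\pi(X_i)\}\,Y_i+J(\pi).
$$
The real weights $W_i$ and the penalty $J:\Pi\to\mathbb R$ are arbitrary measurable functions of all the data except the rewards.

A **DM learner** maximizes
$$
\sum_j \hat f(\pi(Z_j),Z_j)+J(\pi),
$$
where $\hat f$ and $J$ are arbitrary measurable functions of the historical data.

Both may use independent randomness and knowledge of $\Pi$ and the model. We require the maximum to be attained, and break ties by a fixed enumeration of $\Pi$.

**Remark 1.** The first family contains KUY's $\hat\pi_{\mathrm{IPWCS}}$, with either kernel or direct density-ratio estimates. It also contains covariate-balancing weights, including weights designed for $\Pi$. The second contains their $\hat\pi_{\mathrm{DM}}$ with any regression method. Nuisance estimates that are refitted for each candidate policy are not covered.

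### 2.3 Preliminaries

Define
$$
e_*=\min\Big\{\frac12,\ \frac{2(\alpha+\beta)}{1+2(\alpha+\beta)}\Big\}.
$$
The following benchmark is a two-sample version of the bound of Robins et al. (2009).

**Lemma 1.** *If $\Pi$ consists of the two constant policies, every learner satisfies $\sup_{\mathcal P_0}\mathrm{Reg}(\hat\pi)\gtrsim n^{-e_*}$.*

## 3 Regret Lower Bounds under a Covariate Shift

Define
$$
e(\alpha,\beta)=
\begin{cases}
\dfrac{2\alpha+2\beta-8\alpha\beta}{1+2\alpha-8\alpha\beta}&\text{if }\beta<\alpha<\frac12\text{ and }\beta<\frac14,\\[2mm]
e_*&\text{otherwise.}
\end{cases}
$$
Equivalently,
$$
2-2e(\alpha,\beta)=\max\Big\{1,\ \frac{2}{1+2\alpha+2\beta},\ \frac{2-4\beta}{1+2\alpha-8\alpha\beta}\Big\},\tag{1}
$$
where the third entry is omitted if $\beta\ge1/4$. Indeed, for $\beta<1/4$, the third entry exceeds the first exactly when $\alpha<1/2$, and exceeds the second exactly when $\alpha>\beta$. In particular, $e(\alpha,\beta)<e_*$ in the first case of the definition.

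**Theorem 1 (Lower bounds).** *For every $\alpha,\beta,\eta>0$, there is a VC class, not depending on $n$, such that for all large $n$,*
$$
\inf_{\text{IPW learners}}\ \sup_{\mathcal P_0}\ \mathrm{Reg}(\hat\pi)\ \ge\ n^{-e(\alpha,\beta)-\eta}.
$$
*The same statement holds for DM learners with $e(\beta,\alpha)$ in place of $e(\alpha,\beta)$.*

The exponent has the following explanation. We perturb the reward by random signs of size $\epsilon\approx k^{-\beta}$ on $k$ coarse cells. We perturb the density ratio by the same signs, multiplied by the pattern of a hidden policy on $K$ fine cells, with size $\delta\approx K^{-\alpha}$. The hidden policy then gains about $\delta\epsilon$.

If $\delta\ll k^{1/4}/\sqrt n$, the covariates do not reveal which policy is hidden. The weights must therefore correct for all candidates at once, which costs noise of order $\sqrt K/n$. Solving $\delta=k^{1/4}/\sqrt n$ and $\delta\epsilon=\sqrt K/n$ gives $\delta\epsilon=n^{-e(\alpha,\beta)}$.

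## 4 Optimal IPW and DM Learners

The exponents are unchanged if $\alpha$ and $\beta$ are truncated at $1/2$. We therefore assume $\alpha,\beta\le1/2$ in this section and in Appendix B.

A *sample for $u$* is an i.i.d. sequence $(X_i,\xi_i)$ such that $|\xi|\le1$, $X$ has density at most $C$, and $\mathbb E[\xi h(X)]=\langle u,h\rangle$ for all $h\in L^2$. We have three such samples:

- $(Z_j,1)$ is a sample for $q$.
- $(X_i,\mathbf 1\{A_i=a\})$ is a sample for $g_a$.
- $(X_i,\mathbf 1\{A_i=a\}Y_i)$ is a sample for $g_af_a$.

For $k\in\{1,2^d,2^{2d},\dots\}$, let $P_k$ project onto the piecewise polynomials of degree at most $d$ on the $k$ dyadic cubes. Its rank is at most $Ck$. Its kernel is bounded by $Ck$ and vanishes between different cubes. For $h\in\mathcal H(s,C)$ with $s\le1/2$, we have $\|h-P_kh\|_\infty\lesssim k^{-s}$.

### 4.1 One Nuisance Estimator for All Policies

Suppose we have a sample of size $\asymp n$ for $u\in\mathcal H(\alpha,C)$ and a family $\mathcal S$ of at most $n^C$ sets. Take $K\asymp n^{2-2e(\alpha,\beta)}$. Put $u^\perp=(I-P_K)u$, and let $\delta=CK^{-\alpha}$ be a known bound on $\|u^\perp\|$.

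Let $\mathcal I$ be the set of pairs $\iota=(S,k)$ with $S\in\mathcal S$ and $k\le K$, and put $\ell=\lceil\log_2(n|\mathcal I|)\rceil\asymp\log n$. For a contraction $T$ on $L^2$ and a probability vector $\nu$ on $\mathcal I$, define
$$
\tau_k=\delta\sqrt{\frac kK}+\frac{k^{1/4}}{\sqrt n},\qquad B_\iota h=\frac{P_k(\mathbf 1_Sh)}{\tau_k},
$$
$$
z_\iota(T)=\|B_\iota Tu^\perp\|,\qquad G_\nu=\delta^2\sum_\iota\nu_\iota B_\iota^*B_\iota .
$$
Our estimator will have bias $-Tu^\perp$, so we want every $z_\iota(T)$ to be small. The function $B_\iota Tu^\perp$ may be too noisy to estimate, but its norm can be tested.

**Lemma 2 (Test).** *Fix a contraction $T$ and $0<t\le\delta\sqrt n$. Using at most $C\ell n/t^2$ observations, one can flag indices so that, with probability at least $1-n^{-2}$, all indices with $z_\iota(T)>2t$ are flagged and none with $z_\iota(T)\le t$ is flagged.*

Repeatedly testing and correcting at one threshold may take polynomially many rounds, each needing new data. Algorithm 1 instead removes large violations in recursive calls, where tests need few observations.

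> **Algorithm 1:** $\mathrm{Fit}(t,G)$
>
> 1. If $t\ge\delta\sqrt n$, return $(I+G)^{-1}$.
> 2. Give each index weight one, and repeat the following $18\ell^2$ times.
>    - Let $\nu$ be the normalized weights and compute $T=\mathrm{Fit}(6\ell t,\,G+G_\nu)$.
>    - Test $T$ at threshold $t$ on unused observations.
>    - Double the weight of every flagged index.
> 3. Return the average of the operators $T$ from Step 2.

**Lemma 3 (Recursion).** *Let $t_0=C_0\ell^{3/2}$ with $C_0$ large. Computing $T=\mathrm{Fit}(t_0,0)$ uses at most half of the sample. With probability at least $1-C/n$, we have $\max_\iota z_\iota(T)\le3t_0$.*

The operator $\Phi=I-T(I-P_K)$ has finite rank. Using its kernel and the $N\asymp n$ observations in the other half, set
$$
\hat u(x)=\frac1N\sum_i\xi_i\,\Phi(x,X_i).
$$

**Lemma 4 (Plug-in bound).** *We have $\mathbb E\|\hat u\|^2\lesssim(K/n)\log n$. For every $v\in\mathcal H(\beta,C)$,*
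$$
\mathbb E\max_{S\in\mathcal S}|\langle\hat u-u,\mathbf 1_Sv\rangle|\lesssim n^{-e(\alpha,\beta)}\log^{5/2}n .
$$

### 4.2 The Learners

Fix an action $a$. Let $\mathcal S$ be a $1/n$-net of the sets $\{\pi=a\}$, $\pi\in\Pi$, with distance the Lebesgue measure of the symmetric difference. The VC property allows $|\mathcal S|\le n^C$.

Split the historical data into three equal parts. On the first two, compute projection estimators $N^{-1}\sum_i\xi_iP_k(\cdot,X_i)$ of $g_a$. The first estimator, $\tilde g$, uses $k\asymp\sqrt n$ and is clipped to $[1/L,L]$. The second, $\hat g$, uses $k\asymp n$. Estimate $1/g_a$ by
$$
\hat\omega=2/\tilde g-\hat g/\tilde g^{\,2}.
$$
Assign the remaining data as follows.

| Learner | $u$ | $v$ | Sample for $u$ | Sample for $g_av$ |
|---|---|---|---|---|
| IPW | $q$ | $f_a$ | evaluation data | third historical part |
| DM | $g_af_a$ | $q/g_a$ | third historical part | evaluation data |

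The smoothness of $(u,v)$ is $(\alpha,\beta)$ for IPW and $(\beta,\alpha)$ for DM. Compute $\hat u$ as in Section 4.1, exchanging $\alpha$ and $\beta$ for DM. On the sample for $g_av$, let $\hat I_a(S)$ be the average of $\xi_i\mathbf 1_S(X_i)\hat u(X_i)\hat\omega(X_i)$. The learner maximizes
$$
\hat R(\pi)=\sum_a\hat I_a(\{\pi=a\}).
$$
The two rows define an IPW learner and a DM learner, both with $J=0$.

**Theorem 2 (Regret bounds).** *For every VC class and all large $n$, the IPW learner above satisfies, uniformly over $\mathcal P$,*
$$
\mathrm{Reg}(\hat\pi)\le2\,\mathbb E\sup_{\pi\in\Pi}|\hat R(\pi)-R(\pi)|\lesssim n^{-e(\alpha,\beta)}\log^{5/2}n .
$$
*The DM learner satisfies the same bound with $e(\beta,\alpha)$. If $\Pi$ is a fixed finite class, a modification of either learner satisfies the bound with $e_*$.*

## 5 Comparison of Learners

Define the *exponent* of a family of learners as the supremum of those $e$ such that, for every VC class, some learner in the family has worst-case regret $O(n^{-e})$. Since $\max\{e(\alpha,\beta),e(\beta,\alpha)\}=e_*$, Lemma 1 and Theorems 1–2 give the following table for both $\mathcal P$ and $\mathcal P_0$.

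| Family | Exponent | The exponent is $1/2$ exactly when |
|---|---|---|
| All learners | $e_*$ | $\alpha+\beta\ge\frac12$ |
| IPW | $e(\alpha,\beta)$ | $\alpha+\beta\ge\frac12$, and either $\beta\ge\frac14$ or $\alpha\ge\frac12$ |
| DM | $e(\beta,\alpha)$ | $\alpha+\beta\ge\frac12$, and either $\alpha\ge\frac14$ or $\beta\ge\frac12$ |

**Evaluation versus learning:** The last part of Theorem 2 shows that both families evaluate a fixed policy with exponent $e_*$. The loss comes from sharing one nuisance estimate across the class.

**Which nuisance to estimate:** It is natural to choose IPW when the density ratio is the easier function to estimate. The table favors the opposite choice. For example, at $(\alpha,\beta)=(3/8,1/8)$, DM has exponent $1/2$, whereas the best IPW learner has exponent $5/11$.

**Comparison with KUY:** Over Hölder balls, their $o_p(n^{-1/4})$ conditions require both $\alpha>1/2$ and $\beta>1/2$. Either inequality alone is enough for both IPW and DM to reach the exponent $1/2$.

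## 6 Conclusion and Future Direction

We determined the regret exponents of IPW and DM learners under a covariate shift. Each family is polynomially suboptimal on an explicit region, and the two regions are disjoint. Our lower bound uses a constructed class whose VC dimension grows as $\eta\to0$, and the exponents for particular classes such as linear threshold rules remain open. Our upper bound uses known smoothness and enumerates a net of $\Pi$. We have not determined the optimal logarithmic factors.

## Appendix A: Proofs of the Lower Bounds

Symbols introduced here are local to this appendix. We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). It states that independent positive semidefinite $D\times D$ matrices with $\|M_i\|_{\mathrm{op}}\le1$ satisfy
$$
\mathbb E\Big\|\sum_iM_i\Big\|_{\mathrm{op}}\le2\Big\|\sum_i\mathbb EM_i\Big\|_{\mathrm{op}}+\log D.\tag{2}
$$

### A.1 A Common Form for the Two Families

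Let $\mu$ be the uniform distribution on $\Omega=[0,\frac12)\times[0,1]^{d-1}$. Represent almost every $x$ by $(\zeta,t)\in\{\pm1\}\times\Omega$, where $x=t$ if $\zeta=1$ and $x=t+(\frac12,0,\dots,0)$ if $\zeta=-1$. Take Bernoulli rewards and
$$
r(x)=1+\zeta u_1(t),\qquad f_a(x)=\tfrac12\{1+a\zeta u_2(t)\}.
$$
This distribution is in $\mathcal P_0$ if $u_1,u_2$ are supported in the interior of $\Omega$ and have sufficiently small Hölder norms of orders $\alpha d,\beta d$. A policy depending only on $t$ has value
$$
R(\pi)=\tfrac12+\tfrac12\int\pi u_1u_2\,d\mu.
$$

An evaluation unit is a pair $(t,\zeta)$ with $t\sim\mu$ and $\mathbb E[\zeta\mid t]=u_1(t)$. For a historical unit, put $\xi=A\zeta(2Y-1)$. Then $t\sim\mu$, $\mathbb E[\xi\mid t]=u_2(t)$, and $(A,\zeta)$ is independent uniform noise. Both datasets are thus regression samples with labels $\pm1$.

The part of $\mathbf 1\{A=\pi(t)\}Y$ that depends on $\pi$ is $\frac14\pi(t)(A+\zeta\xi)$. The part of $\hat f(\pi(t),x)$ that depends on $\pi$ has the form $\pi(t)\{c_0(t)+\zeta c_1(t)\}$. Hence both families have the following form.

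There is a *first sample* with regression function $u$, and a *second sample* $(t_i,\xi_i)$ with regression function $v$. Each has size at most $n$. The learner maximizes
$$
\sum_iW_i\pi(t_i)\xi_i+J(\pi).\tag{3}
$$
Here $(W,J)$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by the first sample, the locations $t_i$, and independent noise. For IPW, $(u,v)=(u_1,u_2)$. For DM, $(u,v)=(u_2,u_1)$.

**Lemma 5.** *Let $h_1,\dots,h_k$ have disjoint supports, with $|h_c|\le1/2$ and $\int h_c^2d\mu\le\delta^2/k$. Draw $\sigma\in\{\pm1\}^k$ uniformly, and then at most $n$ observations with regression function $\sum_c\sigma_ch_c$.*

1. *The posterior of $\sigma$ is a product measure, and its means satisfy $\mathbb E\bar\sigma_c^2\le2n\delta^2/k$.*
2. *The $\chi^2$-divergence of the law of the data from the law with zero regression function is at most $\exp\{n^2\delta^4/(2k)\}-1$.*

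*Proof.* The likelihood factorizes over $c$. Thus $\bar\sigma_c$ has the same law as in the experiment with regression function $\sigma_ch_c$. By Pinsker's inequality, $\mathbb E\bar\sigma_c^2$ is at most twice the mutual information in that experiment. The mutual information is at most the average KL divergence from the zero-regression law, which is at most $n\int h_c^2d\mu$.

For the second claim, let $\sigma'$ be an independent copy of $\sigma$ and let $N\le n$ be the sample size. Then
$$
1+\chi^2=\mathbb E\Big(1+\sum_c\sigma_c\sigma_c'\int h_c^2d\mu\Big)^{N}\le\cosh^k(n\delta^2/k)\le e^{n^2\delta^4/(2k)}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 1

Divide a fixed cube in the interior of $\Omega$ into $k$ congruent cubes, each carrying a rescaled smooth bump $0\le\phi_c\le1$. For uniform $\sigma$ and $s=\pm1$, set
$$
u=\delta\sum_c\sigma_c\phi_c,\qquad v=s\epsilon\sum_c\sigma_c\phi_c,\qquad \delta=c_1k^{-\alpha},\quad\epsilon=c_1k^{-\beta}.
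$$
The better constant policy is $s$, and its advantage is of order $\delta\epsilon$.

Let $\mathbb P_s$ be the law of the data. Let $\mathbb Q$ be the product of the marginal laws of the two samples, which does not depend on $s$. Let $\bar\sigma$ be the posterior mean of $\sigma$ from the first sample, and $\bar\sigma'$ that of $s\sigma$ from the second. Bayes' formula gives
$$
d\mathbb P_s/d\mathbb Q=\prod_c(1+s\bar\sigma_c\bar\sigma_c').
$$
Under $\mathbb Q$, the two vectors are independent and their laws are invariant under coordinate sign changes. Using $\log(1+x)\le x$ and Lemma 5,
$$
\mathrm{KL}(\mathbb P_s\|\mathbb Q)\le\sum_c\mathbb E\bar\sigma_c^2\,\mathbb E\bar\sigma_c'^2\le4n^2\delta^2\epsilon^2/k .
$$
Take $k\asymp n^{2/(1+2\alpha+2\beta)}$ and $c_1$ small. Then $\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})\le1/2$, so the regret is $\gtrsim k^{-\alpha-\beta}$.

For a fixed bump $\phi$, the two-point problem $u=c_1\phi$, $v=sc_1n^{-1/2}\phi$ has KL divergence $O(c_1^2)$. It gives regret $\gtrsim n^{-1/2}$. $\blacksquare$

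### A.3 Proof of Theorem 1

By A.1, it suffices to treat (3) when $(u,v)$ has smoothness $(\alpha,\beta)$. By Lemma 1, we may assume $\beta<\alpha<1/2$ and $\beta<1/4$. Write $e=e(\alpha,\beta)$ and
$$
\gamma_0=\frac{2-4\alpha}{1+2\alpha-8\alpha\beta},\qquad\gamma_1=\frac{2-4\beta}{1+2\alpha-8\alpha\beta}.
$$
Then $0<\gamma_0<\gamma_1$, $\gamma_1>1$, and
$$
4\alpha\gamma_1+\gamma_0=2,\qquad\alpha\gamma_1+\beta\gamma_0=1-\gamma_1/2=e.\tag{4}
$$

**Step 1: The policy class.** Fix a multiple $V\ge2$ of $d$ such that $7(\gamma_1-\gamma_0)/V<\eta$. Choose disjoint cubes $Q_j$ in the interior of $\Omega$ with sides $\asymp j^{-2}$. The cube $Q_j$ will serve the sample sizes $2^j\le n<2^{j+1}$.

For each $j$, choose a $d$-th power $k\asymp2^{j\gamma_0}$ and a power of two $m\ge2$ with $m\asymp2^{j(\gamma_1-\gamma_0)/V}$. Put $K=km^V\asymp n^{\gamma_1}$. Divide $Q_j$ into $k$ congruent *coarse cubes*. Within each, divide the concentric cube of half the side length into $m^V$ congruent *fine cubes*, and label them bijectively by $\mathbb F_m^V$. Let $c(t)$ and $\lambda(t)$ denote the coarse cube and the label of $t$.

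Let $\Theta$ be the set of affine maps $\mathbb F_m^V\to\mathbb F_m$. Set $\pi_\theta(t)=1$ if $t$ is in a fine cube and $\theta(\lambda(t))=0$, and set $\pi_\theta(t)=-1$ otherwise. Let $\Pi$ contain these policies for all $j$. A shattered set must lie in the fine cubes of one $Q_j$ and have affinely independent labels. Hence the VC dimension is at most $V+1$.

Put $\Delta_\theta=(\pi_\theta-\pi_{\theta-1})/2$. On fine cubes this is $\mathbf 1\{\theta(\lambda)=0\}-\mathbf 1\{\theta(\lambda)=1\}$, and elsewhere it is zero. For uniform $\theta$, the values $\theta(\lambda)$ are uniform and pairwise independent. Thus
$$
\mathbb E_\theta[\Delta_\theta(\lambda)\Delta_\theta(\lambda')]=(2/m)\,\mathbf 1\{\lambda=\lambda'\}.\tag{5}
$$

**Step 2: The prior.** Use rescaled copies of a fixed smooth bump with values in $[0,1]$. Let $\psi_c$ be the sum of bumps supported in the fine cubes of $c$, one in each. Let $\phi_c$ be a bump supported in $c$ and equal to one on its fine cubes. Draw $\theta\in\Theta$, $\sigma\in\{\pm1\}^k$, and $s\in\{\pm1\}$ independently and uniformly. Set
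$$
u=\delta\Delta_\theta\sum_c\sigma_c\psi_c,\qquad v=s\epsilon\sum_c\sigma_c\phi_c,\qquad\delta=\frac{K^{-\alpha}}{m},\quad\epsilon=\frac{k^{-\beta}}{m^4}.
$$
The Hölder norms are $O(j^{2d\alpha}/m)$ and $O(j^{2d\beta}/m^4)$, which tend to zero. By (4),
$$
n^2\delta^4/k\asymp m^{-4},\qquad n\delta\epsilon/\sqrt K\asymp m^{-5}.\tag{6}
$$

With probability $1-o(1)$, the map $\theta$ is nonconstant. The zero set of any affine map then meets the hyperplanes $\{\theta=0\}$ and $\{\theta=1\}$ in equally many points, unless it is one of them. Hence all policies have value $1/2$ except
$$
R(\pi_\theta)=\tfrac12+s\Gamma,\qquad R(\pi_{\theta-1})=\tfrac12-s\Gamma,
$$
where
$$
\Gamma=\frac{\delta\epsilon}{m}\sum_c\int\psi_c\,d\mu\asymp\frac{n^{-e}}{m^6j^{2d}}.
$$
Our choice of $V$ gives $\Gamma n^{e+\eta}\to\infty$. It remains to show that the learner misses the best policy with probability bounded away from zero. All bounds below are uniform over learners.

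**Step 3: The first sample does not reveal $\theta$.** Let $\bar\sigma^\theta$ be the posterior mean of $\sigma$ given $\theta$ and the first sample. Define another law $\tilde{\mathbb P}$ as follows. Draw the first sample with zero regression function, independently of $\theta$. Then draw $\sigma$ from the original posterior given $\theta$ and that sample, and draw everything else as before.

By Lemma 5 and (6), $\tilde{\mathbb P}$ is within $o(1)$ of the original law in total variation. Under $\tilde{\mathbb P}$, $\theta$ is independent of $\mathcal F$. By Lemma 5 and Markov's inequality, the event
$$
\mathcal E=\Big\{\sum_c(\bar\sigma_c^\theta)^2\le mn\delta^2\Big\}
$$
has probability $1-o(1)$ under both laws.

**Step 4: No weight vector aligns with the signal.** For a vector $U$, write
$$
\Lambda(U)=\sum_iU_i\Delta_\theta(t_i)\sigma_{c(t_i)},
$$
where points outside the fine cubes contribute zero. We claim that every $\mathcal F$-measurable $U$ with Euclidean norm $|U|\le1$ satisfies
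$$
\tilde{\mathbb E}[\mathbf 1_{\mathcal E}\Lambda(U)^2]\lesssim mn^2\delta^2/K+\log n.\tag{7}
$$

Given $(\mathcal F,\theta)$, the variance of $\Lambda(U)$ is at most $\sum_c\big(\sum_{t_i\in c}U_i\Delta_\theta(t_i)\big)^2$. By (5), its average over $\theta$ is at most $\sum_F(\sum_{t_i\in F}U_i)^2$, where $F$ ranges over fine cubes. This is at most the largest number of points in a fine cube. Applying (2) to diagonal matrices bounds the expectation of that number by $2n/K+\log K\lesssim\log n$.

The conditional mean of $\mathbf 1_{\mathcal E}\Lambda(U)$ is $\sum_iU_ib_\theta(t_i)$, where
$$
b_\theta(t)=\mathbf 1_{\mathcal E}\Delta_\theta(t)\bar\sigma^\theta_{c(t)}.
$$
Fix the first sample. Regard $b(t)=(b_\theta(t))_\theta$ as a vector in $L^2(\Theta)$ with the uniform probability measure. Its norm is at most one, and
$$
\mathbb E_\theta\Big(\sum_iU_ib_\theta(t_i)\Big)^2\le\Big\|\sum_ib(t_i)\otimes b(t_i)\Big\|_{\mathrm{op}}.
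$$
If $\int h^2d\mu=1$, then Cauchy–Schwarz, (5), and $\mu(F)\le1/K$ give
$$
\begin{aligned}
\mathbb E_\theta\Big(\int hb_\theta\,d\mu\Big)^2
&\le mn\delta^2\sum_c\mathbb E_\theta\Big(\int_ch\Delta_\theta\,d\mu\Big)^2\\
&\le mn\delta^2\sum_F\Big(\int_Fh\,d\mu\Big)^2\le\frac{mn\delta^2}{K}.
\end{aligned}
$$
Thus $\|\int b\otimes b\,d\mu\|_{\mathrm{op}}\le mn\delta^2/K$. The $t_i$ are i.i.d. and $\log|\Theta|\lesssim\log n$, so (2) proves (7).

**Step 5: The signal is smaller than the noise.** Put $|W|_\theta^2=\sum_iW_i^2\Delta_\theta(t_i)^2$. This may be much smaller than $|W|^2$, so we treat heavily weighted labels separately.

Order the labels by decreasing $w_\lambda=\sum_{i:\lambda(t_i)=\lambda}W_i^2$. For $1\le l\le m^2$, let $W^{(l)}$ be the restriction of $W$ to the $l$-th label. Let $W^{(0)}$ be its restriction to the remaining labels. For $l\ge1$, either $\Lambda(W^{(l)})=0$ or $|W^{(l)}|\le|W|_\theta$.

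Let $w^*$ be the $m^2$-th largest $w_\lambda$, and put $\Sigma=\sum_\lambda\min(w_\lambda,w^*)$. Then $\Sigma\ge m^2w^*$ and $\Sigma\ge|W^{(0)}|^2$. The variable
$$
\sum_\lambda\min(w_\lambda,w^*)\Delta_\theta(\lambda)^2
$$
is at most $|W|_\theta^2$. Under $\tilde{\mathbb P}$ and given $\mathcal F$, it has mean $2\Sigma/m$. By pairwise independence, its variance is at most $2w^*\Sigma/m\le2\Sigma^2/m^3$. Chebyshev's inequality therefore gives $|W^{(0)}|\le\sqrt m\,|W|_\theta$ with probability at least $1-2/m$.

Let $U^{(l)}=W^{(l)}/|W^{(l)}|$, with $0/0=0$. On the preceding event,
$$
\epsilon|\Lambda(W)|\le|W|_\theta\cdot\epsilon\sqrt m\sum_{l=0}^{m^2}|\Lambda(U^{(l)})|.
$$
By (7) and (6), the expectation on $\mathcal E$ of the factor multiplying $|W|_\theta$ is
$$
\lesssim m^3n\delta\epsilon/\sqrt K+m^{5/2}\epsilon\sqrt{\log n}\ \lesssim\ m^{-2}+m^{-3/2}\sqrt{\log n}\ \to0.
$$
Consequently, for every fixed $c'>0$,
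$$
\epsilon|\Lambda(W)|\le c'|W|_\theta\tag{8}
$$
with probability $1-o(1)$ under $\tilde{\mathbb P}$, and hence under the original law.

**Step 6: The learner errs.** Return to the original law and condition on $(\mathcal F,\theta,\sigma)$, with $\theta$ nonconstant. The sign $s$ is still uniform. Put $S=\sum_iW_i\Delta_\theta(t_i)\xi_i$. The objective (3) at $\pi_\theta$ minus its value at $\pi_{\theta-1}$ is $2S$ plus a constant.

If $\pi_\theta$ loses this comparison at $S=0$, the learner errs whenever $s=1$ and $S\le0$. Otherwise, it errs whenever $s=-1$ and $S\ge0$. By symmetry, its conditional error probability is at least $\frac12\mathbb P(S\le0\mid s=1)$.

If $|W|_\theta=0$, then $S=0$. Otherwise, given $s=1$, the variable $S'=S-\epsilon\Lambda(W)$ is a sum of independent centered terms. Its variance is $(1-\epsilon^2)|W|_\theta^2$ and its fourth moment is at most $C|W|_\theta^4$. By Hölder's inequality, its negative part has mean $\frac12\mathbb E|S'|\gtrsim|W|_\theta$. The Paley–Zygmund inequality then gives
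$$
\mathbb P(S'\le-c'|W|_\theta\mid s=1)\ge c'
$$
for an absolute constant $c'>0$. By (8), the learner errs with probability at least $c'/2-o(1)$. Step 2 completes the proof. $\blacksquare$

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Lemma 2

Fix $\iota=(S,k)$ and write $z=z_\iota(T)$. The operator $F=P_k\mathbf 1_ST(I-P_K)$ is a contraction. Let $(\varphi_l)$ be an orthonormal basis of the range of $P_k$, and put $V=\big(\xi\,(F^*\varphi_l)(X)\big)_l$. This vector has dimension at most $Ck$, with $|\mathbb EV|=\tau_kz$ and $\mathbb E[VV^\top]\preceq CI$.

Let $\bar V,\bar V'$ be averages over two independent blocks of size $N$. Then $\bar V^\top\bar V'/\tau_k^2$ has mean $z^2$. Since $\tau_k^2\ge\sqrt k/n$, its variance is at most
$$
\frac{C}{\tau_k^4}\Big(\frac{\tau_k^2z^2}{N}+\frac{k}{N^2}\Big)\le C\Big(\frac{z^2n}{N}+\frac{n^2}{N^2}\Big).
$$
Take $N=\lceil C'n/t^2\rceil$ with $C'$ large. By Chebyshev's inequality, the error is at most $(z^2+t^2)/4$ with probability at least $3/4$.

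By Hoeffding's inequality and a union bound, the median of $C\ell$ independent repetitions has this accuracy for every $\iota$ with probability at least $1-n^{-2}$. The same observations serve all indices. Flag $\iota$ when its median exceeds $2t^2$. The median is at most $3t^2/2$ if $z\le t$, and exceeds $11t^2/4$ if $z>2t$. Finally, $t\lesssim\sqrt n$ implies $N\lesssim n/t^2$. $\blacksquare$

### B.2 Proof of Lemma 3

By induction, $\mathrm{Fit}(t,G)$ always returns an average of operators $(I+G')^{-1}$ with $G'\succeq G\succeq0$. In particular, it returns a contraction.

**Step 1: Sample size.** At depth $j$ there are at most $(18\ell^2)^{j+1}$ tests, with threshold $(6\ell)^jt_0$. The total number of observations used is at most
$$
\sum_{j\ge0}(18\ell^2)^{j+1}\frac{C\ell n}{(36\ell^2)^jt_0^2}=\frac{36C\ell^3n}{t_0^2}.
$$
For large $C_0$, this is at most half the sample. There are thus $O(n)$ tests. Each uses new observations, so all are correct with probability at least $1-C/n$. We work on this event.

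**Step 2: Few indices are flagged.** Suppose $G'\succeq G_\nu$ and put $h=(I+G')^{-1}u^\perp$. Since $x/(1+x)^2\le1/4$ for $x\ge0$,
$$
\sum_\iota\nu_\iota\|B_\iota h\|^2=\delta^{-2}\langle h,G_\nu h\rangle\le\delta^{-2}\langle h,G'h\rangle\le\tfrac14.\tag{9}
$$
By convexity, $\sum_\iota\nu_\iota z_\iota(T)^2\le1/4$ in every round. The flagged indices therefore have $\nu$-mass at most $1/(4t^2)$.

We may assume $t\ge t_0\ge3\ell$. The final total weight in a call is then at most $|\mathcal I|\exp\{18\ell^2/(4t^2)\}\le2|\mathcal I|$. Hence each index is flagged at most $\ell$ times in that call.

**Step 3: Induction.** We show that a call with threshold $t$ returns an operator with $\max_\iota z_\iota\le3t$. In the base case, $z_\iota\le\delta/\tau_k\le\delta\sqrt n\le t$.

Otherwise, the induction hypothesis gives $z_\iota\le18\ell t$ in every round. In rounds where $\iota$ is not flagged, $z_\iota\le2t$. By the triangle inequality, the average satisfies
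$$
z_\iota\le2t+\frac{\ell\cdot18\ell t}{18\ell^2}=3t.\qquad\blacksquare
$$

### B.3 Proof of Lemma 4

Write $e=e(\alpha,\beta)$, so that $K\gtrsim n$ and $\sqrt K/n\asymp n^{-e}$.

**Step 1: Stochastic error.** Since $\tau_k^2\ge\delta^2k/K$, every kernel satisfies $G_\nu(x,x)\lesssim K$. The recursion has depth $O(\log n)$, so each $G'$ in the output satisfies $G'(x,x)\lesssim K\log n$.

Put $M=I-T$, an average of operators $G'(I+G')^{-1}$. If $G'=\sum_l\lambda_l\varphi_l\otimes\varphi_l$ is a spectral decomposition, then
$$
\sum_l\Big(\frac{\lambda_l}{1+\lambda_l}\Big)^2\varphi_l(x)^2\le G'(x,x).
$$
Integrating, applying Cauchy–Schwarz, and averaging give
$$
\|M\|_{\mathrm{op}}\le1,\qquad\|M\|_{\mathrm{HS}}^2\lesssim K\log n,\qquad\|Mh\|_\infty\lesssim\sqrt{K\log n}\,\|h\|.
$$
These bounds hold whether or not the tests are correct.

We have $\Phi=P_K+M(I-P_K)$ and $\mathbb E[\hat u\mid T]=\Phi u=u-Tu^\perp$. Therefore
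$$
\mathbb E[\|\hat u\|^2\mid T]\le\|\Phi u\|^2+C\|\Phi\|_{\mathrm{HS}}^2/n\lesssim(K/n)\log n.
$$
For $h=\mathbf 1_Sv$, the quantity $\langle\hat u,h\rangle$ is the average of $\xi_i(\Phi^*h)(X_i)$. The function $\Phi^*h=P_Kh+(I-P_K)Mh$ has $L^2$ norm $O(1)$ and supremum norm $O(\sqrt{K\log n})$. Bernstein's inequality and $\log|\mathcal S|\lesssim\log n$ yield
$$
\mathbb E\max_S|\langle\hat u-\Phi u,\mathbf 1_Sv\rangle|\lesssim\sqrt{\frac{\log n}{n}}+\frac{\sqrt K\log^{3/2}n}{n}\lesssim n^{-e}\log^{3/2}n.
$$

**Step 2: Bias.** Successive differences of the projections give
$$
v=\sum_{k\le K}v_k+(I-P_K)v,
$$
where $v_k$ is in the range of $P_k$ and $\|v_k\|\lesssim k^{-\beta}$. On the event of Lemma 3, for all $S\in\mathcal S$,
$$
|\langle Tu^\perp,\mathbf 1_Sv\rangle|\lesssim\delta K^{-\beta}+t_0\sum_{k\le K}k^{-\beta}\min(\delta,\tau_k).\tag{10}
$$
Since $\beta\le1/2$,
$$
k^{-\beta}\min(\delta,\tau_k)\le\delta K^{-\beta}+k^{-\beta}\min(\delta,k^{1/4}n^{-1/2}).
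$$
If $\beta\ge1/4$, the last term is at most $n^{-1/2}$. If $\beta<1/4$, it is at most $\delta^{1-4\beta}n^{-2\beta}$, because $\min(x,y)\le x^{1-4\beta}y^{4\beta}$.

The three entries in (1) ensure, respectively, that $n^{-1/2}$, $\delta K^{-\beta}$, and (for $\beta<1/4$) $\delta^{1-4\beta}n^{-2\beta}$ are $O(\sqrt K/n)$. There are $O(\log n)$ values of $k$, so (10) is $O(n^{-e}\log^{5/2}n)$. Outside the event of Lemma 3, the bias is bounded and contributes $O(1/n)$ in expectation. $\blacksquare$

### B.4 Proof of Theorem 2

We use two facts about a VC class of sets (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Its $L^1$ covering numbers are polynomial in the inverse radius. Also, for a fixed square-integrable function $h$, the empirical and population means of $h\mathbf 1_S$ over $N$ observations differ uniformly in $S$ by at most $C(\mathbb Eh^2/N)^{1/2}$ in expectation.

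The first inequality of the theorem holds because $\hat\pi$ maximizes $\hat R$. Fix $a$ and write $g=g_a$. In both constructions $uv=qf_a$, so it suffices to bound $\sup_S|\hat I_a(S)-\int_Suv|$ over the sets $\{\pi=a\}$. Let $e$ be the relevant exponent and put $B^2=(K/n)\log n$. Then $B\gtrsim1$ and $B/\sqrt n\asymp n^{-e}\sqrt{\log n}$.

The properties of $P_k$ give, uniformly in $x$,
$$
\mathbb E\{\tilde g(x)-g(x)\}^2\lesssim n^{-1/2},\qquad|\mathbb E\hat g(x)-g(x)|\lesssim n^{-1/2},\qquad\mathbb E\hat g(x)^2\lesssim1.
$$
The estimators $\hat u,\tilde g,\hat g$ are independent. Hence Lemma 4 gives $\mathbb E\|\hat u\|^2+\mathbb E\|\hat u\hat\omega\|^2\lesssim B^2$.

**Step 1: The last sample and the net.** The VC maximal inequality, applied conditionally on the three estimators, gives
$$
\mathbb E\sup_S\Big|\hat I_a(S)-\int_S\hat u\hat\omega gv\Big|\lesssim B/\sqrt n.
$$
By Cauchy–Schwarz, replacing $S$ by its neighbor in $\mathcal S$ changes $\int_S(\hat u\hat\omega g-u)v$ by at most $C(\|\hat u\hat\omega\|+1)/\sqrt n$. For $S\in\mathcal S$, write
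$$
\int_S(\hat u\hat\omega g-u)v=\int_S(\hat u-u)v+\int_S\hat uv(\hat\omega g-1).
$$
Lemma 4 bounds the first term.

**Step 2: The estimated denominator.** We have the identity
$$
\hat\omega g-1=-(1-g/\tilde g)^2-g(\hat g-g)/\tilde g^{\,2}.
$$
By independence, the contribution of the square is at most
$$
C\int\mathbb E|\hat u|\;\mathbb E(\tilde g-g)^2\lesssim B/\sqrt n.
$$

For the other term, condition on $h=\hat uvg/\tilde g^{\,2}$. The quantity $\int_Sh(\hat g-g)$ is a bias of size $O(\|h\|/\sqrt n)$ plus a centered average of $\xi_iP_k(\mathbf 1_Sh)(X_i)$. For every $S$, the function $P_k(\mathbf 1_Sh)$ is dominated by a constant times the cube-wise average of $|h|$. This envelope has $L^2$ norm $O(\|h\|)$. Symmetrization and the sub-Gaussian maximal inequality bound the expected maximum over $\mathcal S$ by $C\|h\|\sqrt{\log n/n}$. Since $\mathbb E\|h\|\lesssim B$, the total error is $O(n^{-e}\log^{5/2}n)$.

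**Step 3: Finite classes.** If $\Pi$ is fixed and finite, let $\mathcal S$ consist of all the sets $\{\pi=a\}$. Take
$$
K\asymp n^{2-2e_*},\qquad\tau_k=\delta\sqrt{k/K},\qquad T=(I+G_\nu)^{-1},
$$
with $\nu$ uniform. No tests are needed, because (9) gives $z_\iota(T)^2\le|\mathcal I|/4\lesssim\log n$. The argument for (10) now bounds the bias by $CK^{-\alpha-\beta}\log^{3/2}n$. All other steps are unchanged, so the bound holds with $e_*$. $\blacksquare$
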